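# A Short Proof that Gradient Descent Can Cycle on Non-Separable Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit gradient descent (GD) on non-separable logistic regression with step size $\gamma/\lambda$, where $\lambda$ is the top eigenvalue of the Hessian at the minimizer. The minimizer is locally attracting when $\gamma<2$. Nevertheless, Meng, Orvieto, Cao and De Sa showed that GD can converge to a stable cycle, for every $\gamma\in(1,2]$ in one dimension and for every $\gamma\in(0,2]$ in higher dimensions. We give a short proof of both results for their whole class of losses. The idea is to choose the minimizer in advance, so that it never has to be tracked under a perturbation. One elementary lemma and two explicit orbits of period two then suffice. The same lemma gives stable cycles of every period $k\ge2$, which answers a question left open in their work.

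## 1 Introduction

Logistic regression fits a linear classifier to features $x_i\in\mathbb R^d$ and labels $y_i\in\{-1,1\}$ by minimizing

$$
\mathcal L(w)=\frac1n\sum_{i=1}^n \ell(-y_i\,w^\top x_i),\tag{1}
$$

with $\ell(z)=\log(1+e^z)$. Gradient descent (GD) with a constant step size $\eta$ iterates the map

$$
T(w)=w-\eta\nabla\mathcal L(w).
$$

Suppose that $\mathcal L$ has a unique minimizer $w^*$, and write $\lambda=\lambda_{\max}(\nabla^2\mathcal L(w^*))$. If $L$ bounds the Hessian everywhere, then $\eta<2/L$ gives convergence from any starting point (Nesterov, 2018). Starting near $w^*$, the weaker condition $\eta<2/\lambda$ is enough.

Meng et al. (2024) determined when a step size $\eta=\gamma/\lambda$ works for all datasets and all starting points. This happens only for $d=1$ and $\gamma\le1$. Their main result is that in every other case of Table 1, some dataset has a stable cycle.

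| | $0<\gamma\le1$ | $1<\gamma\le2$ |
|---|---|---|
| $d=1$ | Global convergence (Theorem 1) | Stable cycle (Theorem 2) |
| $d\ge2$ | Stable cycle (Theorem 3) | Stable cycle (Theorem 3) |

*Table 1: The results of Meng et al. (2024), and where they are proved here.*

In this paper, we derive all the cycles in the table from a single lemma. Its proof needs only calculus and the contraction mapping theorem. The cycles have period two, and a few more lines give any prescribed period. We also include the convergence theorem, so that the whole table is proved in one place.

## 2 Background

On separable data, GD on the logistic loss converges in direction to the maximum-margin classifier (Soudry et al., 2018). Large step sizes still minimize the loss there, and can do so faster (Wu et al., 2023, 2024; Crawshaw and Liu, 2026). On non-separable data, Liu et al. (2023) found a stable 2-cycle, but not below the threshold $2/\lambda$.

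The closest work is that of Meng et al. (2024), which contains the only earlier proof of the cycle theorems that we know. They begin with copies of the signed coordinate vectors and find a trajectory that crosses a suitable hyperplane. Large outliers, which behave like ReLUs, then kick this trajectory back to its start. Adding outliers moves the minimizer and so changes the step size. They therefore show that the minimizer, the top eigenvalue and the GD map are differentiable in a perturbation parameter, and apply the implicit function theorem. The argument is carried out separately for $d=1$ and $d=2$, with eleven supporting lemmas in all.

A follow-up by Meng et al. (2025) uses the planar theorem as an input to obtain cycles for data on a high-dimensional sphere. Its revised version also gives one dataset on the unit circle with a stable 2-cycle at $\gamma\approx1.88$, certified by computer algebra. The two points of that cycle are mirror images.

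We keep the coordinate-vector data and the ReLU kicks of the first paper, and our orbit in Section 5 has the mirror symmetry of the second. The simplification comes from two changes.

- **The minimizer is prescribed.** We add copies of one small example that cancels the gradient at a point of our choice. This device is known from data poisoning (Koh et al., 2022; Lu et al., 2023). It lets us read off the limiting step size directly, and a standard contraction argument finishes the proof.
- **The base dataset is fixed.** It is balanced and does not depend on $\gamma$. For $d\ge2$ we apply a kick at every step, so there is no crossing trajectory to find.

## 3 Technical setup

We work with the objective (1) for the following class of losses.

**Assumption 1.** The loss $\ell$ is $C^2$ and strictly convex, and

1. $\ell'(z)\to0$ as $z\to-\infty$, and $\ell'(z)\to1$ as $z\to\infty$;
2. $\ell''$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$;
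3. $z^2\ell''(z)\to0$ as $|z|\to\infty$.

Every loss allowed by Meng et al. (2024) satisfies this assumption, including the logistic and squareplus losses. It implies $0<\ell'<1$ and $0<\ell''\le\ell''(0)$. Indeed, a zero of $\ell''$ would make $\ell$ affine on a half-line.

A *cycle of period $k$* consists of $k$ distinct points that a map permutes cyclically. A cycle of $T$ is *stable* if the Jacobian of $T^k$ at one of its points has spectral radius less than $1$. It then attracts all nearby trajectories. All labels in our constructions equal $1$. We may multiply $\mathcal L$ by any positive constant, since this does not change $T$ when $\eta=\gamma/\lambda$.

### 3.1 The base dataset

Fix $\gamma\in(0,2]$. Up to scaling, the examples $\pm e_1,\dots,\pm e_d$ give the objective

$$
f(w)=\sum_{i=1}^d\big[\ell(e_i^\top w)+\ell(-e_i^\top w)\big].
$$

Its minimizer is $0$, and $\nabla^2f(0)=2\ell''(0)I$. GD on $f$ with step size $\eta_0=\gamma/(2\ell''(0))$ applies to each coordinate the odd function

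$$
h(s)=s-\eta_0\big(\ell'(s)-\ell'(-s)\big),
\qquad
h'(s)=1-\gamma\,\frac{\ell''(s)+\ell''(-s)}{2\ell''(0)}.
$$

On $[0,\infty)$, the derivative $h'$ is nondecreasing, starts at $1-\gamma$, and tends to $1$ without reaching it. Hence

$$
-1\le h'<1,\qquad -s\le h(s)<s\ \text{ for } s>0,\qquad \lim_{s\to\infty}h(s)=\infty.\tag{2}
$$

### 3.2 From kicks to examples

For a finite set $P\subset\mathbb R^d$ of *kicks*, define

$$
S(w)=w-\eta_0\nabla f(w)+\eta_0\sum_{p\in P:\ p^\top w<0}p .
$$

This is a GD step on $f(w)+\sum_{p\in P}\max\{-p^\top w,0\}$. We call $p$ *active* at $w$ if $p^\top w<0$.

**Lemma 1.** *Let $z_0,\dots,z_{k-1}$ be a cycle of $S$ of period $k$. Suppose that*

*(a) there is a vector $q$ with $p^\top q>0$ for all $p\in P$;*

*(b) $p^\top z_j\neq0$ for all $p\in P$ and all $j$;*

*(c) $|h'(s)|<1$ for every coordinate $s$ of every $z_j$.*

*Then there is a non-separable dataset in $\mathbb R^d$, with a unique minimizer, on which GD with $\eta=\gamma/\lambda$ has a stable cycle of period $k$.*

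We will turn each kick into an outlier $N^2p$ and place the minimizer at $q/N$. This point tends to the origin, where we know the curvature of $f$. The outliers still have margins of order $N$ there, so they add almost no curvature.

*Proof.* All limits are taken as the integer $N$ tends to infinity.

**Step 1: the dataset.** Take $N^2$ copies of each $\pm e_i$, and one copy of $N^2p$ for each $p\in P$. The total loss divided by $N^2$ is

$$
F_N(w)=f(w)+N^{-2}\sum_{p\in P}\ell(-N^2p^\top w).
$$

Its derivatives are

$$
\begin{aligned}
\nabla F_N(w)&=\nabla f(w)-\sum_{p\in P}\ell'(-N^2p^\top w)\,p,\\
\nabla^2F_N(w)&=\nabla^2f(w)+\sum_{p\in P}N^2\ell''(-N^2p^\top w)\,pp^\top .
\end{aligned}\tag{3}
$$

At $w_N^*:=q/N$, the arguments of $\ell'$ and $\ell''$ in these sums are $-Np^\top q$. By (a) and Assumption 1,

$$
g_N:=\nabla F_N(w_N^*)\to0,\qquad \nabla^2F_N(w_N^*)\to2\ell''(0)I.\tag{4}
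$$

**Step 2: the minimizer and the step size.** The continuous function $t\mapsto t\,\ell'(-t\,g_N^\top w_N^*)$ vanishes at $t=0$, and its value at $t=2/\ell'(0)$ tends to $2$. For large $N$, it therefore equals $1$ at some $t_N\in(0,2/\ell'(0))$. Add $N^2$ copies of the example $\bar x_N=t_Ng_N$. The scaled objective becomes

$$
\mathcal L_N(w)=F_N(w)+\ell(-\bar x_N^\top w),
$$

and

$$
\nabla\mathcal L_N(w_N^*)=g_N-t_N\,\ell'(-t_N\,g_N^\top w_N^*)\,g_N=0.
$$

The dataset contains every $\pm e_i$, so each $w\ne0$ misclassifies an example and $\mathcal L_N$ is strictly convex. Thus the data are non-separable, and $w_N^*$ is the unique minimizer.

Since $\bar x_N\to0$ and $\ell',\ell''$ are bounded, the gradient and Hessian of the new term tend to $0$ uniformly on $\mathbb R^d$. By (4), the prescribed step size satisfies

$$
\eta_N:=\frac{\gamma}{\lambda_{\max}(\nabla^2\mathcal L_N(w_N^*))}\to\eta_0 .
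$$

**Step 3: the cycle.** Index the cycle modulo $k$ so that $S(z_j)=z_{j+1}$. The matrix $J(w)=I-\eta_0\nabla^2f(w)$ is diagonal, with entries $h'(e_i^\top w)$. By (b) and (c), we can choose $\theta<1$ and disjoint closed balls $B_j$ of radius $r>0$ about the $z_j$ such that, on their union, $\|J\|<\theta$ and each $|p^\top w|$ is bounded away from $0$.

Let $T_N(w)=w-\eta_N\nabla\mathcal L_N(w)$. Uniformly on these balls, $\ell'(-N^2p^\top w)$ tends to the indicator of $p^\top w<0$. Also $N^2\ell''(-N^2p^\top w)\to0$ uniformly there, because $z\ell''(z)\to0$ as $|z|\to\infty$. By (3) and Step 2, $T_N$ tends to $S$ and its Jacobian $DT_N$ tends to $J$, uniformly on the balls. For large $N$ and all $j$, we thus have

$$
\|DT_N\|\le\theta\ \text{ on }B_j,\qquad \|T_N(z_j)-z_{j+1}\|<(1-\theta)r .
$$

So $T_N$ is $\theta$-Lipschitz on $B_j$ and maps it into $B_{j+1}$. Hence $T_N^k$ is a contraction of $B_0$, and has a fixed point that attracts all of $B_0$. The orbit of this point has period exactly $k$, because the balls are disjoint. It is stable, because $\|D(T_N^k)\|\le\theta^k<1$ on $B_0$. ∎

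## 4 One-dimensional case

We first record the positive result. In its statement, the data are non-separable with a finite, unique minimizer.

**Theorem 1** (Meng et al., 2024, Theorem 1)**.** *Let $d=1$ and let $\ell$ satisfy Assumption 1. If $0<\eta\le1/\lambda$, then GD converges to $w^*$ from every $w_0$. If $\eta=1/\lambda$, then for some $\rho\in(0,1)$, depending on $w_0$, we have $(w_{t+1}-w^*)^2\le\rho\,(w_t-w^*)^2$ whenever*

$$
t\ge\bar\tau:=1+\max\left\{0,\left\lceil\frac{-w_0\,\operatorname{sign}(w^*)\,\lambda}{|\mathcal L'(0)|}\right\rceil\right\}.
$$

*When $w^*=0$, the bound holds for all $t\ge0$.*

The original proof is already elementary, and Appendix A.1 gives a condensed version. Once $\gamma>1$, the base map $h$ sends some positive points past the origin. One kick can send such a point back.

**Theorem 2.** *Let $\ell$ satisfy Assumption 1 and let $\gamma\in(1,2]$. On some non-separable dataset in $\mathbb R$, GD with $\eta=\gamma/\lambda$ has a stable cycle of period $2$.*

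*Proof.* We have $h(0)=0$, $h'(0)<0$ and $h(s)\to\infty$. So $h$ attains its minimum over $[0,\infty)$ at some $v>0$, with $h'(v)=0$ and $h(v)<0$. Write $h(v)=-s$. Since $h'\ge-1$, with strict inequality near $v$, we have $s<v$. By (2), $h(-s)\le s<v$. The single kick

$$
p=\frac{v-h(-s)}{\eta_0}
$$

is therefore positive, and is active exactly on the negative half-line. This gives

$$
S(v)=-s,\qquad S(-s)=h(-s)+\eta_0p=v .
$$

Condition (a) of Lemma 1 holds with $q=1$, and (b) is clear.

For (c), it remains to exclude $h'(-s)=h'(s)=-1$. In that case, monotonicity would give $h'=-1$ on $[0,s]$, and so $h(s)=-s=h(v)$. Then $s$ would be an interior minimizer of $h$ with nonzero derivative, which is impossible. Lemma 1 now applies. ∎

This proves Theorem 2 of Meng et al. (2024).

## 5 Higher dimensions

On the line, condition (a) forces all kicks to point the same way. With one more coordinate, two kicks can be nearly opposite and still satisfy (a). We let them throw the first coordinate back and forth, while their common component holds the other coordinates in place.

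**Theorem 3.** *Let $\ell$ satisfy Assumption 1, let $d\ge2$, and let $\gamma\in(0,2]$. On some non-separable dataset in $\mathbb R^d$, GD with $\eta=\gamma/\lambda$ has a stable cycle of period $2$.*

*Proof.* Choose $u>0$ with $h'(u)\ge0$, and set $a=u-h(u)>0$. By (2), we can choose $v\ge u$ so large that $b=v+h(v)$ satisfies

$$
bv>(d-1)au.\tag{5}
$$

Define two points and two kicks by

$$
z_\pm=(\pm v,u,\dots,u),\qquad \eta_0\,p_\pm=(\pm b,a,\dots,a).
$$

Condition (a) of Lemma 1 holds with $q=e_d$. By (5),

$$
\eta_0\,p_\pm^\top z_\pm=bv+(d-1)au>0,\qquad \eta_0\,p_\mp^\top z_\pm=-bv+(d-1)au<0 .
$$

So (b) holds, and only $p_\mp$ is active at $z_\pm$. Therefore

$$
S(z_\pm)=\big(\pm h(v)\mp b,\ h(u)+a,\ \dots,\ h(u)+a\big)=z_\mp .
$$

Every coordinate of $z_\pm$ has absolute value at least $u$, so $0\le h'<1$ there. This is (c), and Lemma 1 applies. ∎

This proves both Theorem 3 and Corollary 2 of Meng et al. (2024).

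**Remark 1.** For the logistic loss, $\eta_0=2\gamma$ and $h(s)=s-2\gamma\tanh(s/2)$. When $d=2$ and $\gamma\le1$, we may take $u=v=1$. The limiting cycle is then $(\pm1,1)$, and the kicks are $p_\pm=\big(\pm(1/\gamma-\tanh\frac12),\ \tanh\frac12\big)$.

Meng et al. (2024, Remark 1) sketch how to obtain every period when $d=1$, and leave the question open for $d\ge2$ and $\gamma\le1$. Lemma 1 settles both cases.

**Corollary 1.** *Theorems 2 and 3 remain true with period $2$ replaced by any integer $k\ge2$.*

It suffices to strengthen the rightward kick, so that the first coordinate needs $k-1$ steps to become negative again. The proofs are in Appendices A.2 and B.

## 6 Discussion

The step size $\gamma/\lambda$ depends on the curvature at one point only. Lemma 1 shows that any finite set of kicks in an open half-space can be added to the base data with almost no effect on that curvature. The difference between $d=1$ and $d\ge2$ then has a simple explanation: an open half-plane contains nearly opposite vectors, and a half-line does not. The decay condition in Assumption 1 only serves to keep the scales simple, and Appendix C removes it.

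Like the original construction, ours uses examples of very different norms. We have not estimated how large $N$ must be, or how far the basin of the cycle extends.

## Appendix A. Proofs in one dimension

The proofs of Theorems 2 and 3 do not depend on any appendix.

### A.1 Global convergence

*Proof of Theorem 1.* We follow the invariant-interval argument of Meng et al. (2024). After a reflection, we may assume $w^*\ge0$. The function $\mathcal L''(w)=\frac1n\sum_i x_i^2\,\ell''(-y_ix_iw)$ is positive, and does not increase as $w$ moves away from $0$. By the mean value theorem,

$$
T(w)-w^*=\big(1-\eta\mathcal L''(\xi)\big)(w-w^*)\tag{6}
$$

for some $\xi$ between $w$ and $w^*$.

**Case 1:** $w_j\ge w^*$ for some $j$, or $w^*=0$ and $j=0$. For $w$ between $w^*$ and $w_j$, the factor in (6) lies in $[0,\kappa]$, where $\kappa=1-\eta\mathcal L''(w_j)<1$. All later iterates stay in this interval, and $|w_{t+1}-w^*|\le\kappa|w_t-w^*|$ for $t\ge j$.

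**Case 2:** $w^*>0$ and all iterates are less than $w^*$. They then increase to a zero of $\mathcal L'$, which must be $w^*$.

This proves convergence, and the rate when $w^*=0$. Now let $\eta=1/\lambda$ and $w^*>0$. A negative iterate moves right by at least $|\mathcal L'(0)|/\lambda$, so $w_j\ge0$ for some $j\le\bar\tau-1$. If $w_j<w^*$, the factor in (6) is nonpositive, and so $w_{j+1}\ge w^*$. Thus Case 1 applies by time $\bar\tau$, and any $\rho\in(\kappa^2,1)$ works. ∎

### A.2 Cycles of every period

As in Meng et al. (2024), we extend an orbit backwards. For $b\ge0$ and $s>0$, (2) gives $h(s)-b<s$. Since $h$ tends to infinity, there is $s'>s$ with $h(s')-b=s$. Given $v>0$ and $k\ge2$, we can therefore choose

$$
v=v_1<v_2<\dots<v_{k-1},\qquad h(v_j)-b=v_{j-1}\quad(1\le j\le k-1),\tag{7}
$$

where $v_0:=h(v)-b$.

*Proof of Corollary 1 for $d=1$.* Take $v$ and $s$ from the proof of Theorem 2, and use (7) with $b=0$, so that $v_0=-s$. The kick $p=(v_{k-1}-h(v_0))/\eta_0$ is positive, because $h(v_0)<v\le v_{k-1}$. Hence $S(v_j)=v_{j-1}$ for $j\ge1$, and $S(v_0)=v_{k-1}$.

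Conditions (a) and (b) hold as before. We have already shown that $|h'(v_0)|<1$. For $j\ge1$ we have $v_j\ge v$, so $0\le h'(v_j)<1$. Lemma 1 applies. ∎

## Appendix B. Proofs in higher dimensions

*Proof of Corollary 1 for $d\ge2$.* Take $u,a,v,b$ from the proof of Theorem 3 and use (7), so that $v_0=-v$. Put $c=v_{k-1}+h(v)\ge b$, and define

$$
z_j=(v_j,u,\dots,u),\qquad \eta_0\,p_-=(-b,a,\dots,a),\qquad \eta_0\,p_+=(c,a,\dots,a).
$$

Since $|v_j|\ge v$ and $c\ge b$, inequality (5) shows that $p_\pm^\top z_j$ is nonzero and has the sign of $\pm v_j$. So (b) holds.

For $j\ge1$, only $p_-$ is active at $z_j$, and (7) gives $S(z_j)=z_{j-1}$. At $z_0$, only $p_+$ is active, and $h(-v)+c=v_{k-1}$ gives $S(z_0)=z_{k-1}$. Condition (a) holds with $q=e_d$. Condition (c) holds because every coordinate has absolute value at least $u$. Lemma 1 applies. ∎

## Appendix C. Miscellaneous results

**Proposition 1.** *All the results above hold without item 3 of Assumption 1.*

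*Proof.* Items 1 and 2 give

$$
\tfrac12|z|\,\ell''(z)\le|\ell'(z)-\ell'(z/2)|\to0\qquad\text{as }|z|\to\infty.
$$

This decay is all that we used, except in the Hessian limit in (4).

To recover that limit, scale $q$ so that $p^\top q\ge1$ for all $p\in P$. In the proof of Lemma 1, replace $N^2$ throughout by $m_N=\lceil\sqrt{N/\ell''(-N)}\,\rceil$, and take $w_N^*=Nq/m_N$. Then $m_N\to\infty$, and $w_N^*\to0$ because $N/m_N\le\sqrt{N\ell''(-N)}\to0$. At $w_N^*$, the arguments in (3) are still $-Np^\top q$, and

$$
m_N\,\ell''(-Np^\top q)\le m_N\,\ell''(-N)\le\sqrt{N\ell''(-N)}+\ell''(-N)\to0 .
$$

So (4) holds, and the rest of the proof is unchanged. ∎
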